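# Information-adaptive estimation of nonparametric panel data models with random effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a two-step estimator of a regression function and its gradient in a random effects panel of fixed length. The $q$ regressors have a positive Hölder continuous joint density across periods. The error components are independent of each other and of the regressors, with unknown laws of finite variance. Apart from a root-$n$ term in the level, the estimator is asymptotically normal with the local linear bias, and its variance factor tends to the inverse Fisher information. When the information is infinite, it converges faster than the classical rate. If the information diverges like a power under smoothing, the rate for the gradient is minimax up to logarithms when $q\ge4$, or when $q\ge2$ and the errors are known to have exponential tails. For a smooth effect and bounded errors whose density has jumps or power poles at both endpoints, we also find the minimax rate, up to logarithms, for every panel length.

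*Keywords:* Panel data; Random effects; Adaptive estimation; Fisher information; Minimax rates

*JEL classification:* C13; C14; C33

## 1. Introduction

The local linear least squares (LLLS) estimator makes no use of the dependence created by a random effect, and covariance weighting within the kernel window does not repair this (Lin and Carroll, 2000). Building on Ruckstuhl et al. (2000), Su and Ullah (2007) transform the responses with a pilot fit and smooth again. Martins-Filho and Yao (2009) and Su et al. (2013) develop that approach. The benchmark for covariance-based methods is the variance of Wang (2003), in which the error variance is replaced by the reciprocal of a diagonal element of the inverse covariance matrix. See Chen et al. (2008) for the linear minimax theory.

The shape of the error law carries further information. Lin and Carroll (2006) use it for repeated measures with a specified regular likelihood. For a single cross section, Linton and Xiao (2007) and Young et al. (2026) adapt to an unknown law with finite Fisher information; the latter also let that law depend on the regressors. Faster rates are known for independent observations with one-sided errors (Hall and Van Keilegom, 2009; Jirak et al., 2014) and in location problems (e.g., Wang and Gao, 2026). Baraud and Birgé (2018) treat regression with an unknown error law under a global Hellinger loss.

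This paper goes beyond these results in three ways. First, we obtain a limit theorem of the Su–Ullah form for all finite-variance laws of the two error components, including laws without a density. The variance is below Wang's unless the errors are normal, and the rate improves whenever the Fisher information is infinite. Second, we give lower bounds that apply even when the laws are known. We match them exactly when the information is finite. Under a condition on tails and dimension, we also match them exactly when it diverges logarithmically, and up to logarithms when it diverges like a power. Third, we show that a random effect can change the rate of convergence, and for a class of bounded errors we determine how long the panel must be for this cost to disappear. In return, we assume independence where Su and Ullah assume zero correlation, and we need a joint density for the regressors.

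Section 2 defines the estimator, Section 3 gives its limit law and the lower bounds, and Section 4 treats irregular errors and long panels. All proofs are in the Appendix.

## 2. The estimator

The model is
$$y_{it}=m(z_{it})+u_i+v_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{2.1}$$
with $z_{it}\in\mathcal C=[0,1]^q$. Except in Theorem 4.2, $T\ge2$ is fixed. Put $\varepsilon_{it}=u_i+v_{it}$. Let $Y_i$, $Z_i$ and $\varepsilon_i$ collect the $T$ periods, and let $g(Z_i)=(g(z_{i1}),\dots,g(z_{iT}))'$ for any function $g$. The vector of $T$ ones is $i_T$.

Let $H=\operatorname{diag}(h_1,\dots,h_q)$, with determinant $|H|$ and Euclidean norm $\|H\|$. The target is $M(z)=(m(z),(H\dot m(z))')'$ at an interior point $z$, where $\dot m$ is the gradient. Let $K$ be the product kernel built from a univariate kernel $K_1$. Put $K_H(x)=|H|^{-1}K(H^{-1}x)$, $\gamma_{ij}=\int x^iK_1(x)^jdx$ and $e=(1,0,\dots,0)'$. The equivalent kernel of LLLS is
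$$w_H(x)=K_H(x-z)\big(1,\ \gamma_{21}^{-1}\{H^{-1}(x-z)\}'\big)'.$$

**Smoothing.** Let $\xi,\xi_1,\xi_2,\dots$ be $T$-vectors of independent standard logistic variables, generated independently of the data. The *$r$-smoothed density* of a random vector $W$ is the density $p$ of $W+r\xi$. Its score is $\ell=-\nabla\log p$ and its information matrix is $\int\ell\ell'p$. For $W=\varepsilon_i$, denote this matrix by $\mathcal J(r)$ and its common diagonal element by $J(r)$.

The logistic law is self-decomposable, and Fisher information is convex and weakly lower semicontinuous. Hence, as $r\downarrow0$, $J(r)$ increases to $J(0)\in(0,\infty]$, the Fisher information for a shift of one coordinate of $\varepsilon_i$. We write $\operatorname{hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance. The error law will be fitted from finite lists $\mathcal L(r,\rho)$ of laws on $\mathbb R^T$, described in A5 below.

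**A correction formula.** Suppose we have a pilot $\tilde m$ and an estimate $\hat f$ of the density of $Z_i$, with marginals $\hat f_t$ and average marginal $\hat f_0$. Suppose we also have an $\hat r$-smoothed density $\hat p$, with score $\psi$ and information matrix $\hat{\mathcal J}$. Put $\hat J=\operatorname{tr}(\hat{\mathcal J})/T$ and $A=\hat{\mathcal J}/\hat J$.

For a bounded function $w$ on $\mathcal C$, let $w^\circ=w-(\int w)\hat f_0$, and let $\varphi$ solve
$$E_{\hat f}\big[\{\varphi(Z)-E_{\hat f}\varphi(Z)\}'A\,g(Z)\big]=\int w^\circ g\qquad\text{for all }g\in L_2(\mathcal C).\tag{2.2}$$
With $\operatorname{av}$ denoting the average over a sample of units, define
$$\hat L(w)=\int w^\circ\tilde m+\hat J^{-1}\operatorname{av}\Big[\{\varphi(Z_i)-\operatorname{av}\varphi(Z_i)\}'\,\psi\big(Y_i-\tilde m(Z_i)+\hat r\xi_i\big)\Big].\tag{2.3}$$
This estimates $\int w(m-\mu)$, where $\mu=\int m\hat f_0$.

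**The procedure.** Put $\lambda=\log n$ and $N=\lfloor n/\lambda^2\rfloor$. Set aside $\lceil7\lambda\rceil$ preliminary blocks of $N$ units. The other $n(1-o(1))$ units form the main sample.

From the first block, compute the histogram $\hat f$ of $Z_i$ and the regressogram of $y_{i1}$ on $z_{i1}$, both with $\lceil n^{1/(4qT)}\rceil$ bins per axis. Let $\tilde m$ be the regressogram minus its integral against $\hat f_0$, and put $\delta=\lambda^{-8}$.

1. Refine the pilot by repeating (a) and (b).

   (a) Put $r=\lambda^4\delta$. Let $\mathcal S$ consist of the $r$-smoothed densities of the laws in $\mathcal L(r,\delta)$, shifted by $a\,i_T$ with $a\in n^{-5}\mathbb Z\cap[-\lambda,\lambda]$. On a new block, choose $\tilde p$ to minimize over $p\in\mathcal S$
   $$\max_{p'\in\mathcal S}\ \operatorname{av}\frac{\sqrt{p'}-\sqrt p}{\sqrt{p'}+\sqrt p}\big(Y_i-\tilde m(Z_i)+r\xi_i\big).\tag{2.4}$$
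   Let $\tilde J$ be the average diagonal element of its information matrix, and put $\Lambda=\log\#\mathcal S+\lambda$. If $N\tilde J\delta^2\ge\Lambda$, store $(\hat p,\hat r)=(\tilde p,r)$. Otherwise keep the stored pair.

   (b) Put $b=1/\lceil(\lambda/\delta)^{1/2}\rceil$. If $N\hat J\delta^2b^q<\lambda^2$, go to step 2. Otherwise cut $\mathcal C$ into cubes of side $b$, and let $\{B_j\}$ collect orthonormal bases of the affine functions on each cube. Using a new block, replace $\tilde m$ by $\sum_j\hat L(B_j)B_j$. Then halve $\delta$.

2. On the main sample, applying (2.3) to each component of $w_H$, compute
$$\widehat M_H(z)=\hat L(w_H)+\hat\mu e,\qquad \hat\mu=\operatorname{av}\Big[T^{-1}\sum_t\{y_{it}-\tilde m(z_{it})\}\Big]+\int\tilde m\hat f_0.\tag{2.5}$$

If $\hat f$ has an empty bin, or the first round stores nothing, set $\widehat M_H(z)=0$.

The score $\psi$ takes the place of the linear transformation of Su and Ullah. Eq. (2.2) cancels the first order effect of the pilot error in all $T$ periods. A better pilot permits less added noise, which leaves more information, which in turn gives a better pilot. The two tests in step 1 detect when this can no longer continue.

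Working with a smoothed score goes back to Stone (1975), and the use of added noise and smoothed information follows Gupta et al. (2022). Rule (2.4) is the $\rho$-estimator of Baraud and Birgé (2018). Centring the weights in (2.3) serves the same purpose as the outrigger of Young et al. (2026).

## 3. Asymptotic property

We use the following conditions.

**A1.** The units are i.i.d. The variables $u_i,v_{i1},\dots,v_{iT}$ and the array $Z_i$ are mutually independent. The $v_{it}$ have a common law. The errors have zero means and finite variances $\sigma_u^2\ge0$ and $\sigma_v^2>0$.

**A2.** $Z_i$ has a positive, Hölder continuous density $f$ on $\mathcal C^T$, with marginals $f_t$.

**A3.** $m$ is twice continuously differentiable on $\mathcal C$.

**A4.** $K_1$ is a symmetric, continuous, compactly supported density.

**A5.** For some $\nu\ge0$, $\log\#\mathcal L(r,\rho)\le C\rho^{-\nu}\log^4(3/\rho)$ whenever $0<\rho\le r\le1$. For all small $\rho$ and all $r\in[\rho,1]$, some member of $\mathcal L(r,\rho)$ has an $r$-smoothed density within Hellinger distance $\rho$ of that of $\varepsilon_i$.

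**A6.** $H$ depends only on step 1, $\|H\|\to_p0$, $n|H|\hat J\|H\|^4=O_p(1)$, and $n|H|\hat J\hat r^2\to_p\infty$. If $J(0)<\infty$, the last condition may be replaced by $n|H|\to_p\infty$.

By Proposition 3.2 below, A5 can always be met without knowledge of the error laws. Let $\bar f=\sum_tf_t$, $\Sigma=E\varepsilon_i\varepsilon_i'$, and
$$Q=\bar f(z)\begin{pmatrix}1&0'\\0&\gamma_{21}I_q\end{pmatrix},\qquad\Gamma=\bar f(z)\begin{pmatrix}\gamma_{02}^q&0'\\0&\gamma_{02}^{q-1}\gamma_{22}I_q\end{pmatrix}.$$
Let $\bar\varepsilon=O_p(n^{-1/2})$ be the mean of the $\varepsilon_{it}$ in the main sample, and put $\hat h=(n\hat J)^{-1/(4+q)}$. The symbol $\tilde O_p$ means $O_p$ up to a fixed power of $\log(nT)$.

**Theorem 3.1.** *Let A1–A5 hold.*

*(i) The bandwidth $H=\hat hI_q$ satisfies A6. For every $H$ satisfying A6,*
$$\sqrt{n|H|\hat J}\,\Big(\widehat M_H(z)-M(z)-\Big\{\frac{\gamma_{21}}2\sum_{j=1}^qh_j^2\frac{\partial^2m(z)}{\partial z_j^2}+\bar\varepsilon\Big\}e\Big)\xrightarrow{d}N(0,Q^{-1}\Gamma Q^{-1}).\tag{3.1}$$

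*(ii) $\hat J\to_pJ(0)$, and*
$$\frac1{J(0)}\le\frac1{(\Sigma^{-1})_{11}}=\frac{\sigma_v^2(\sigma_v^2+T\sigma_u^2)}{\sigma_v^2+(T-1)\sigma_u^2},\tag{3.2}$$
*with equality if and only if $\varepsilon_i$ is normal.*

*(iii) Suppose $J(r)\ge cr^{\beta-2}$ for small $r$, where $c>0$ and $0\le\beta<2$. With $H=\hat hI_q$, the estimator of $\dot m(z)$ has error $\tilde O_p(a_n)$ and that of $m(z)$ has error $\tilde O_p(a_n^2)+O_p(n^{-1/2})$, where*
$$a_n=n^{-\frac{2+\bar\nu}{(\beta+\bar\nu)(4+q)}},\qquad\bar\nu=\max(\nu,q/2).$$
*In particular, $a_n=n^{-1/(2\beta+q)}$ if $\nu\le q/2$.*

*(iv) If $J(r)\sim J_1\log(1/r)$ with $J_1>0$, and $\nu\le q/2$, then $\hat J/\log n\to_p2J_1/(4+q)$.*

**Proposition 3.2.** *There is one family of lists that satisfies A5 with $\nu=2$ for all laws in A1. Another satisfies it with $\nu=1$ for all such laws in which $|u_i|$ and $|v_{it}|$ have a finite exponential moment. If the laws of $u_i$ and $v_{it}$ lie in known classes with Hellinger entropy $O(\rho^{-\nu}\log(3/\rho))$, then A5 can be met with that $\nu$.*

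The last case gives $\nu=0$ for the usual compact parametric families. We turn to lower bounds. Let $\mathcal M$ be a ball of positive radius about zero in $C^2(\mathcal C)$.

**Theorem 3.3.** *Let A1–A4 hold, and allow estimators to depend on the laws of the errors and regressors.*

*(i) Suppose $J(r)\le Cr^{\beta-2}$ for small $r$, where $0\le\beta\le2$. There is $c>0$ such that, for large $n$, every estimator of $\dot m(z)$ has error at least $cn^{-1/(2\beta+q)}$ with probability at least $1/4$ at some $m\in\mathcal M$. The same holds for $m(z)$ with $cn^{-2/(2\beta+q)}$, and also with $cn^{-1/2}$ if $u_i$ has finite Fisher information.*

*(ii) Suppose $J(0)<\infty$ or $J(r)\sim J_1\log(1/r)$. Put $J_n=J(n^{-2/(4+q)})$, $h=(nJ_n)^{-1/(4+q)}$ and $H=hI_q$. For every $a\in\mathbb R^{q+1}$ and every sequence of estimators $\check\theta$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{g}E_g\min\Big\{R,\ n|H|J_n\Big(\check\theta-\int a'w_H\,g\Big)^2\Big\}\ge a'Q^{-1}\Gamma Q^{-1}a.$$
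*The supremum is over regression functions with $\|g-m\|_{C^2}\le R$ and $\|g-m\|_\infty\le Rh^2$. Under A5, with $\nu\le q/2$ in the logarithmic case, $a'\widehat M_H(z)$ attains equality.*

Four comments are in order.

(a) If $J(0)<\infty$, then $\bar\varepsilon$ is negligible. Eq. (3.1) is then the limit in Theorem 3.1 of Su and Ullah (2007), with their factor $\tau^2$ equal to $1/J(0)$ and with no first-step bias. The right side of (3.2) is Wang's factor. By Theorem 3.3(ii), no estimator with the same smoothing bias has smaller local risk. If $J(0)=\infty$, then $\hat h=o_p(n^{-1/(4+q)})$, so both classical rates are improved.

(b) Su and Ullah state their limit for every $\tau$, but it cannot hold for small $\tau$. At $\tau=0$, with an undersmoothed pilot, their estimator of $m(z)$ combines $O_p(n|H|)$ responses with weights that sum to one. Under normal errors its conditional variance is therefore at least of order $1/(n|H|)$. Since the estimator is affine in $\tau$, this rules out a limiting variance proportional to $\tau^2$ for all small $\tau$. The term $B_{13}$ in their proof is not negligible in general. We make no use of their theorem.

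(c) If $J(r)\asymp r^{\beta-2}$ and $\nu\le q/2$, the gradient is estimated, up to logarithms, as fast as if the laws were known. This covers all finite-variance laws when $q\ge4$, exponential tails when $q\ge2$, and classes with $\nu\le1/2$ when $q=1$. The error component structure is what makes $\nu$ independent of $T$. When $\nu>q/2$, part (iii) still gives a polynomial improvement, but we do not claim that it is optimal.

(d) The estimator is randomized, and the lists can be very large. Our results concern attainable precision, and we make no claim about computing time or small samples.

## 4. Irregular errors and the length of the panel

We illustrate the theory by calculation; no simulations are reported. Consider the following condition.

**A7.** $u_i$ has finite Fisher information. For some $\alpha>0$, $v_{it}$ has density $g(x)=g_0(x)\{(x-v_-)(v_+-x)\}^{\alpha-1}$ on a bounded interval $[v_-,v_+]$, where $g_0$ is positive and continuously differentiable on that interval.

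Uniform and truncated normal errors have $\alpha=1$.

**Proposition 4.1.** *Let A1 hold and let $r\to0$.*

*(i) If the law of $v_{it}$ has an atom, then $J(r)\asymp r^{-2}$.*

*(ii) Under A7, $J(r)\asymp r^{2\alpha-2}$ if $\alpha<1$, and $J(0)<\infty$ if $\alpha>1$. If $\alpha=1$, then*
$$J(r)\sim2(T-1)g(v_-)g(v_+)\log(1/r).$$

For example, let $u_i$ be normal, let $v_{it}$ be uniform on $[-1,1]$, and let $q\ge2$. With the lists for exponential tails, the norming in (3.1) is asymptotically $\{n|H|(T-1)\log n/(4+q)\}^{1/2}$, and its constant is optimal.

For independent observations, the exponent that governs the rate is $\alpha$ when $\alpha<2$. The random effect turns it into $\min(2\alpha,2)$. One observation near an endpoint can be explained by $u_i$, so two are needed in the same unit. This suggests that longer panels help more than proportionally, which the next theorem confirms. Let $\check m$ minimize
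$$\max_i\max_{t,s}\big[\{y_{it}-m^*(z_{it})\}-\{y_{is}-m^*(z_{is})\}\big]$$
over $m^*$ in the uniform closure of $\mathcal M$. This estimator uses neither $\alpha$ nor the error laws.

**Theorem 4.2.** *Let $nT\to\infty$ in any way with $T\ge2$. Let A1 and A7 hold, with fixed error laws and $0<\alpha\le1$. Suppose the conditional density of $z_{it}$ given $z_{i1},\dots,z_{i,t-1}$ lies between two fixed positive constants on $\mathcal C$. Put*
$$a_{n,T}=\max\big\{(nT^2)^{-1/(4\alpha+q)},\ (nT)^{-1/(2\alpha+q)}\big\}.$$
*Uniformly over $m\in\mathcal M$, $\check m$ estimates the gradient with supremum error $\tilde O_p(a_{n,T})$, and all differences $m(z)-m(z^*)$ with supremum error $\tilde O_p(a_{n,T}^2)$. Up to powers of $\log(nT)$, these are the minimax rates over $\mathcal M$ at fixed interior points $z\ne z^*$, even when the error laws are known.*

The second entry of $a_{n,T}$ is the rate for $nT$ observations with no random effect. It dominates exactly when $T\ge n^{2\alpha/q}$. In shorter panels the effective sample size is $nT^2$, the order of the number of within-unit pairs. The theorem includes $q=1$.

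## Appendix A

Throughout, $n$ is large, $\eta=\lambda^{-3}$, and $c,C$ are positive constants that depend on $m$ only through a bound on its $C^2$ norm. The Cramér–Rao inequality gives $J(r)\ge c$ for $r\le1$.

The logarithm of the logistic density has derivative $-\tanh(x/2)$, which has modulus at most one when $|\operatorname{Im}x|\le\pi/2$. Hence every $r$-smoothed density $p$ is analytic, its score satisfies $|\ell_t|\le1/r$, and
$$\Big|\frac{p(x+a)}{p(x)}-1\Big|\le\exp(1/2)-1<\frac23\qquad\text{for }x\in\mathbb R^T,\ a\in\mathbb C^T,\ \sum_t|a_t|\le r/2.\tag{A.1}$$
Let $J$ be the average diagonal element of its information matrix, so that $TJ=4\|\nabla\sqrt p\|_2^2$. For real $a$,
$$\operatorname{hel}\{p,p(\cdot+a)\}\le\|a\|\,\|\nabla\sqrt p\|_2\le C\|a\|\sqrt J.\tag{A.2}$$

The first lemma is a logistic analogue of an inequality of Jiang and Zhang (2009) for normal mixtures.

**Lemma A.1.** *Let $n^{-2}\le r\le1$, and let $p,\tilde p$ be $r$-smoothed densities with scores $\ell,\psi$. Then*
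$$\|\nabla\sqrt{\tilde p}-\nabla\sqrt p\|_2+\|(\psi-\ell)\sqrt p\|_2\le C\lambda r^{-1}\operatorname{hel}(\tilde p,p)+C/n,$$
$$\|\nabla^2p/\sqrt p\|_2+\|(\nabla\ell)\sqrt p\|_2\le C\lambda r^{-1}\sqrt J+C/n.$$

**Proof.** Let $F$ be $\sqrt p$ or $\sqrt{\tilde p}-\sqrt p$. By (A.1), the square roots are analytic on discs of radius $r/2$ in each coordinate. Cauchy's estimate gives $\|\partial_t^kF\|_2\le4(2k/r)^k$.

Take $k=\lceil10\lambda\rceil$ and $\Omega=6k\sqrt T/r$. The unitary Fourier transform $F^\wedge$ satisfies
$$\int_{\|\omega\|>\Omega}\|\omega\|^4|F^\wedge|^2\le16\,\Omega^{4-2k}T^k(2k/r)^{2k}=16\,\Omega^49^{-k}\le n^{-2}.$$
Thus $\|\nabla F\|_2\le\Omega\|F\|_2+1/n$ and $\|\nabla^2F\|_2\le\Omega\|\nabla F\|_2+1/n$. The claims follow from the bound $C/r$ on both scores and the identities
$$(\psi-\ell)\sqrt p=(\sqrt p-\sqrt{\tilde p})\psi-2\nabla(\sqrt{\tilde p}-\sqrt p),$$
$$\nabla^2p/\sqrt p=2\nabla^2\sqrt p+\tfrac12\ell\ell'\sqrt p,\qquad\nabla\ell=\ell\ell'-\nabla^2p/p.\qquad\square$$

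We now condition on the blocks already used. Put $d=\tilde m-(m-\mu)$ and $X_i=\varepsilon_i+\mu i_T+\hat r\xi_i$. Let $p$ and $\ell$ be the density and score of $X_i$, and write $\mathcal J=\mathcal J(\hat r)$ and $J=J(\hat r)$. Consider the conditions
$$\|\hat f-f\|_\infty\le\eta,\qquad\|d\|_\infty\le\delta,\tag{A.3}$$
$$n^{-2}\le\lambda^4\delta\le\hat r\le1,\qquad\operatorname{hel}(\hat p,p)\le C\lambda^{-4}\hat r\sqrt J.\tag{A.4}$$
For a new unit, put
$$\psi_i=\psi(X_i-d(Z_i)),\qquad\zeta_i=(\psi_i-E\psi_i)/\hat J,\qquad\varphi_i=\varphi(Z_i)-E\varphi(Z_i).$$
Here $\psi_i$ is the score term that appears in (2.3).

**Lemma A.2.** *Assume (A.3) and (A.4). Let $\|w\|_1\le C$ and $\|w\|_\infty\le C/V$, where $V\le1$. Then $\|\hat{\mathcal J}-\mathcal J\|\le C\eta J$. Eq. (2.2) has a solution, unique up to a constant, with $\|\varphi-w/D\|_\infty\le C$, where $D=\sum_tA_{tt}\hat f_t$. On a new sample,*
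$$\hat L(w)-\int w(m-\mu)=\operatorname{av}(\varphi_i'\zeta_i-E\varphi_i'\zeta_i)-(\operatorname{av}\varphi_i)'(\operatorname{av}\zeta_i)+O(\eta\delta),\tag{A.5}$$
$$E\big[\|\zeta_i-\ell(X_i)/\hat J\|^2\mid Z_i\big]\le C\eta^2/J.\tag{A.6}$$

**Proof.** By Lemma A.1, both $\|\nabla\sqrt{\hat p}-\nabla\sqrt p\|_2$ and $\|(\psi-\ell)\sqrt p\|_2$ are at most $C\eta\sqrt J$. The first bound gives the claim on $\hat{\mathcal J}$.

*The weights.* The left side of (2.2) is $\int g\,\mathcal I\varphi$, where $\mathcal I\varphi=D\varphi+\mathcal E\varphi$. Here $\mathcal E$ is the integral operator with the bounded kernel
$$\sum_{t\ne s}A_{ts}\hat f_{ts}(x,x')-\sum_{t,s}A_{ts}\hat f_t(x)\hat f_s(x'),$$
and the $\hat f_{ts}$ are the bivariate marginals. The operator $\mathcal I$ is self-adjoint and annihilates constants. Since $A$ is positive semidefinite with trace $T$, comparison with the uniform law on $\mathcal C^T$ gives
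$$\int g\,\mathcal Ig\ge T(\inf\hat f)\,\Big\|g-\int g\Big\|_2^2.$$
As $\int w^\circ=0$, there is a unique solution with $\int\varphi=0$.

Put $\chi=\varphi-w/D$, noting that $c\le D\le C$. Both $\int\chi$ and the function $\mathcal I\chi=-(\int w)\hat f_0-\mathcal E(w/D)$ are bounded by $C$. The last display then gives $\|\chi\|_2\le C$. Hence $\chi=(\mathcal I\chi-\mathcal E\chi)/D$ is bounded by $C$.

*The score.* Let $\max_t|a_t|\le\delta$. By (A.1), $p(x+a)/p(x)\in[1/3,5/3]$. Lemma A.1 therefore gives
$$E\|\psi(X_i-a)-\ell(X_i)\|^2\le C\|(\psi-\ell)\sqrt p\|_2^2+C\delta^2\|(\nabla\ell)\sqrt p\|_2^2\le C\eta^2J.$$
Since $X_i$ is independent of $Z_i$ and $E\ell(X_i)=0$, this proves (A.6).

Next expand $p$ to second order in $E\psi(X_i-a)=\int\psi(x)p(x+a)dx$. By Cauchy–Schwarz, the remainder is at most
$$C\delta^2\|\psi\sqrt p\|_2\|\nabla^2p/\sqrt p\|_2\le C\eta J\delta.$$
Also $E\psi(X_i)\ell(X_i)'=\hat{\mathcal J}+O(\eta J)$. It follows that
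$$E[\psi_i\mid Z_i]=E\psi(X_i)-\hat{\mathcal J}d(Z_i)+O(\eta J\delta).$$
Using $\|\varphi\|_1\le C$, (A.3) and (2.2), we obtain
$$E\varphi_i'\zeta_i=-E\varphi_i'A\,d(Z_i)+O(\eta\delta)=-\int w^\circ d+O(\eta\delta).$$
Finally, $\int w^\circ\tilde m=\int w(m-\mu)+\int w^\circ d$. Substitution in (2.3) gives (A.5). $\square$

**Lemma A.3.** *With probability tending to one, step 1 ends with (A.3), (A.4) and*
$$\hat h^2\le\delta\le C\lambda^2\hat h^2.\tag{A.7}$$
*There is also a constant $C_1=C_1(\nu,q)$ with the following property. If $r_n\le\lambda^{-4}$ and $nr^{2+\bar\nu}J(r)\ge\lambda^{C_1}$ for all $r\in[r_n,\lambda^{-4}]$, then $\hat r\le2r_n$ on the same event.*

**Proof.** We always have $\hat J\le\hat r^{-2}\le\delta^{-2}$. So the test in (b) can be passed only if $Nb^q\ge\lambda^2$, which implies $\delta\ge n^{-2}$. Thus $\delta\ge n^{-2}/2$ throughout, and the preliminary blocks suffice.

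The initial histogram and regressogram have uniform errors $O_p(n^{-c})$. This follows from smoothness, Bernstein's inequality for the bin counts, and Chebyshev's inequality with a union bound for the bin means. Hence (A.3) holds initially with probability tending to one. We show that each round preserves the conditions outside an event of conditional probability $O(1/n)$.

*Part (a).* Let $p$ be the $r$-smoothed density of $\varepsilon_i+\mu i_T$, and let $p^*$ be the density of the arguments in (2.4). By (A.2), (A.3) and convexity, $\operatorname{hel}(p^*,p)\le C\delta\sqrt{J(r)}$. By A5 and (A.2), some $p_0\in\mathcal S$ has $\operatorname{hel}(p_0,p)\le C\delta$.

Write $U(p_1,p_2)$ for the average in (2.4) at the pair $(p_1,p_2)$, and put $\Delta(p_1)=\operatorname{hel}^2(p^*,p_1)$. Proposition 3 of Baraud and Birgé (2018) states that, with universal constants, each summand has mean at most $C\Delta(p_1)-c\Delta(p_2)$ and second moment at most $C\{\Delta(p_1)+\Delta(p_2)\}$. The summands are bounded by one. Bernstein's inequality and a union bound give, for all pairs at once and with new constants,
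$$U(p_1,p_2)\le C\Delta(p_1)-c\Delta(p_2)+C\Lambda/N.$$
By antisymmetry and the choice of $\tilde p$, we have $-U(p_0,\tilde p)\le\max_{p'}U(p_0,p')$. Therefore
$$\operatorname{hel}(\tilde p,p)\le C\delta\sqrt{J(r)}+C\sqrt{\Lambda/N}.$$
Lemma A.1 then gives
$$\big|\tilde J^{1/2}-J(r)^{1/2}\big|\le C\eta\big[J(r)^{1/2}+\{\Lambda/(N\delta^2)\}^{1/2}\big].$$
If $\tilde p$ is stored, then $\Lambda/(N\delta^2)\le\tilde J$. Hence $\tilde J\le2J(r)$, and (A.4) holds. Conversely, if $NJ(r)\delta^2\ge2\Lambda$, then $\tilde J\ge J(r)/2$ and $\tilde p$ is stored. This is the case in the first round. A stored pair continues to satisfy (A.4) when $\delta$ is halved.

*Part (b).* Apply Lemma A.2 to $w=b^{-q/2}B_j$, with $V=b^q$. We have
$$|\varphi_i'\zeta_i|\le C/(V\hat rJ),\qquad E(\varphi_i'\zeta_i)^2\le C/(VJ).$$
There are $O(n)$ indices $j$. By Bernstein's inequality, the first term of (A.5) is bounded, for all of them at once, by
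$$C\Big(\frac{\lambda}{NVJ}\Big)^{1/2}+\frac{C\lambda}{NVJ\hat r}\le\frac{C\delta}{\sqrt\lambda},$$
where we used the test in (b). The same bound holds for $\|\operatorname{av}\zeta_i\|$, while $\|\operatorname{av}\varphi_i\|\le C$ because $NV\ge\lambda^2$.

The projection of $m-\mu$ on the $B_j$ has uniform error at most $Cb^2\le C\delta/\lambda$. At any point only $q+1$ of the $B_j$ are nonzero, and $|B_j|\le Cb^{-q/2}$. So the new pilot has uniform error at most $C\delta/\sqrt\lambda\le\delta/2$. This completes the induction.

*Stopping.* Since $\Lambda\le C\delta^{-\nu}\lambda^4$, a round with $nr^{2+\bar\nu}J(r)\ge\lambda^{C_1}$ passes both tests if $C_1$ is large. This includes the first round. The trial values of $r$ decrease by factors of two, so the claim on $\hat r$ follows.

Failure of the test in (b) in the last round gives $n\hat J\delta^{2+q/2}\le C\lambda^{4+q/2}$. The preceding round passed that test, and its stored information was at most $2\hat J$, by Lemma A.2 and the monotonicity of $J(\cdot)$. Hence $n\hat J\delta^{2+q/2}\ge c\lambda^{4+q/2}$. These two bounds give (A.7). $\square$

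**Proof of Theorem 3.1.** Condition on step 1, on the event of Lemma A.3.

(i) If $H=\hat hI_q$, then $n|H|\hat J=\hat h^{-4}$. Also $\hat J\ge c$ and $\hat r\ge\lambda^4\hat h^2$, so A6 holds.

For general $H$, put $\sigma=(n|H|\hat J)^{-1/2}$. Outside an event of arbitrarily small probability, A6 gives $\|H\|^2\le C\sigma$. Then $\hat h^{4+q}=\sigma^2|H|\le C\sigma^{2+q/2}$, so $\hat h^2\le C\sigma$. By (A.7), $\eta\delta=o(\sigma)$. In particular,
$$\hat\mu-\mu-\bar\varepsilon=\int d\,\hat f_0-\operatorname{av}\Big[T^{-1}\sum_td(z_{it})\Big]=O(\eta\delta)+O_p(\delta/\sqrt n)=o_p(\sigma).$$

Fix $a\in\mathbb R^{q+1}$, and apply Lemma A.2 with $w=a'w_H$ and $V=|H|$. The product of averages in (A.5) is $O_p(\sigma/\sqrt n)$. By (A.6), replacing $\zeta_i$ by $\ell(X_i)/\hat J$ in the centred average costs $O_p(\eta\sigma)$. Replacing $\varphi_i$ by $(w/D)(Z_i)$ then costs $O_p((nJ)^{-1/2})=o_p(\sigma)$. Since $\int w_H=e$,
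$$a'\Big(\widehat M_H(z)-\int w_Hm-\bar\varepsilon e\Big)=\hat J^{-1}\operatorname{av}\big[(w/D)(Z_i)'\ell(X_i)\big]+o_p(\sigma).\tag{A.8}$$

The summands are i.i.d. with mean zero. Since $D=\bar f+O(\eta)$ and the bivariate design densities are bounded, their variance is
$$J\int\bar fw^2/D^2+O(J)=J|H|^{-1}\{a'Q^{-1}\Gamma Q^{-1}a+o(1)\}.$$
After division by $n\hat J\sigma$, a summand is at most $C\sigma\|\ell(X_i)\|\le C\sigma/\hat r$ in modulus. Lindeberg's condition therefore holds if $\sigma/\hat r\to0$.

If $J(0)<\infty$, then $\ell(X_i)$ is a conditional expectation of the square integrable score $\ell_0$ of $\varepsilon_i$. So $\|\ell(X_i)\|^2$ is uniformly integrable over $\hat r$. As it is independent of $Z_i$, $\sigma\to0$ suffices in this case.

Finally, Taylor's theorem and A4 give
$$\int w_Hm=M(z)+\frac{\gamma_{21}}2\sum_jh_j^2\frac{\partial^2m(z)}{\partial z_j^2}\,e+o(\|H\|^2).$$
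This proves (3.1).

(ii) Since $J(r)\ge c$, Lemma A.3 applies with $r_n=(\lambda^{C_1+1}/n)^{1/(2+\bar\nu)}$. Thus $\hat r\to0$, and $\hat J=J(\hat r)(1+o(1))\to J(0)$. If $J(0)<\infty$, integration by parts gives $E\ell_0\varepsilon_i'=I_T$. Hence
$$E\|\ell_0-\Sigma^{-1}\varepsilon_i\|^2=T\{J(0)-(\Sigma^{-1})_{11}\}.$$
This proves (3.2). Equality means that the score is linear, that is, that $\varepsilon_i$ is normal.

(iii) Take $r_n=(\lambda^{C_1+1}/n)^{1/(\beta+\bar\nu)}$ in Lemma A.3. Then $\hat J\ge cr_n^{\beta-2}$, so $\hat h=\tilde O_p(a_n)$. By (i), the two errors are $O_p(\hat h)$ and $O_p(\hat h^2+n^{-1/2})$.

(iv) Here $\bar\nu=q/2$, so the choice in (ii) gives $\hat r\le\lambda^Cn^{-2/(4+q)}$. Also $\hat J\le2J(n^{-2})\le C\lambda$, so $\hat r\ge\hat h^2\ge\lambda^{-C}n^{-2/(4+q)}$. Hence $\log(1/\hat r)\sim2\lambda/(4+q)$. $\square$

**Proof of Proposition 3.2.** We use moment matching, as in Ghosal and van der Vaart (2001). Put $L=1/\rho$ in the first case and $L=\log^2(3/\rho)$ in the second. Each error law has mass $o(\rho^2)$ outside $[-L,L]$. Move that mass to zero.

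Cut $[-L,L]$ into $O(L/r)$ intervals of length at most $r/(4T)$, and put $k=\lceil5\log(3/\rho)\rceil$. By Carathéodory's theorem, each law can be replaced on each interval by a measure with at most $k+1$ atoms and the same moments of orders $0,\dots,k$.

Let $p$ be any $r$-smoothed density, and let $a$ be a coordinate vector or $i_T$. By (A.1) and Cauchy's estimate, the map $s\mapsto p(\cdot-sa)$ is within $C2^{-k}$ in $L_1$ of its Taylor polynomial of degree $k$, for $|s|\le r/(4T)$. Replacing the laws of $v_{i1},\dots,v_{iT},u_i$ in turn therefore changes the smoothed density by $O(\rho^3)$ in $L_1$.

Round atoms and weights down to multiples of $\rho^6$, and put the leftover mass at zero. This costs $o(\rho^2)$ more. Squared Hellinger distance is at most $L_1$ distance, so the approximation in A5 holds. The number of possible pairs of laws is at most $\exp\{CLr^{-1}\log^2(3/\rho)\}$, which gives $\nu=2$ and $\nu=1$.

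For the last claim, use Hellinger nets of radius $\rho/(T+1)$ for the two classes. $\square$

**Proof of Theorem 3.3.** Let $P$ be the law of $\varepsilon_i$ and $p_r$ its $r$-smoothed density. By (A.2) and convexity, both $p_r$ and $p_{r/2}$ are within $Cr\sqrt{J(r/2)}$ of the density of $\varepsilon_i+r\xi_1+(r/2)\xi_2$. Summing over scales and using weak lower semicontinuity gives
$$\operatorname{hel}(P,p_r)\le C\sum_{j\ge1}2^{-j}r\sqrt{J(2^{-j}r)}.\tag{A.9}$$

(i) For $\beta>0$, use (A.9) and (A.2) with $r=\|a\|$. They show that a small shift $a$ moves $P$ by at most $C\|a\|^\beta$ in squared Hellinger distance. For $\beta=0$ this is trivial.

Take a smooth, compactly supported $G$ with $G(0)\ne0$, $\nabla G(0)\ne0$ and small $C^2$ norm. Compare $m=0$ with $m=b^2G((\cdot-z)/b)$. A unit is affected with probability $O(b^q)$, so the squared Hellinger distance between the two samples is at most $Cnb^{q+2\beta}$. If $b$ is a small multiple of $n^{-1/(2\beta+q)}$, their total variation distance is at most $1/2$. The values at $z$ differ by order $b^2$ and the gradients by order $b$, so the two-point bound gives the first two claims. For the last claim, compare the constants $0$ and $cn^{-1/2}$, which amounts to shifting $u_i$.

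(ii) Write $a'w_H(x)=h^{-q}W((x-z)/h)$. Take a smooth, compactly supported $G$ with $\int WG\ne0$, and put $m_\theta=m+\theta h^2G((\cdot-z)/h)$ for $|\theta|\le\theta_0$. The target changes by $\theta h^2\int WG$, and $nh^{q+4}J_n=1$.

Put $r=h^2/\lambda$, so that $J(r)/J_n\to1$. Modify the experiment by adding $r\xi_i$ to each unit that has a regressor in the support of the perturbation. By (A.9), the squared Hellinger distance to the original experiment is at most $Cnh^qr^2J(r)\to0$, uniformly in $\theta$. In the modified experiment, the Fisher information for $\theta$ is
$$I_n=nh^4J(r)\Big\{h^q\bar f(z)\int G^2+o(h^q)\Big\}\to\bar f(z)\int G^2.$$

The van Trees inequality with the squared cosine prior on $[-\theta_0,\theta_0]$ bounds the Bayes squared error for $\theta$ below by $1/(I_n+\pi^2/\theta_0^2)$; see Gill and Levit (1995). Clipping an estimator to the range of the target reduces its loss and makes it bounded. So the bound transfers to the original experiment, and to the truncated loss when $R$ is large. Let $\theta_0\to\infty$, and then let $G\to W$ in $L_2$. The resulting bound is $\int W^2/\bar f(z)=a'Q^{-1}\Gamma Q^{-1}a$.

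For attainment, the proofs of (A.8), of its normal limit, and of $\hat J/J_n\to_p1$ apply along any sequence of regression functions bounded in $C^2$. In particular $\hat h/h\to_p1$, so A6 holds. The term $\bar\varepsilon$ is negligible because $h^qJ_n\to0$. $\square$

**Proof of Proposition 4.1.** We drop the index $i$ and put $X=\varepsilon+r\xi$. For bounded Lipschitz $\phi$, integration by parts and Cauchy–Schwarz give
$$J(r)\ge\{E\partial_1\phi(X)\}^2/E\phi(X)^2.\tag{A.10}$$

(i) Here $P(\varepsilon_1=\varepsilon_2)>0$. Taking $\phi(x)=\tanh\{(x_1-x_2)/r\}$ gives $J(r)\ge cr^{-2}$. The reverse bound always holds.

(ii) *Upper bounds.* Choose smooth functions $\chi_j$, $j\ge0$, with $\sum_j\chi_j^2=1$ on $(v_-,v_+)$. Take $\chi_j$ supported at distance of order $2^{-j}$ from the nearer endpoint, with $|\chi_j'|\le C2^j$ and $\int\chi_j^2\asymp2^{-j}$. Then $g=\sum_j\chi_j^2g$ is a mixture whose $j$th component has weight of order $2^{-j\alpha}$ and Fisher information at most $C4^j$.

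Let $I_t$ be the information of the component from which $v_t$ is drawn, and let $I_u$ be that of $u$. The $I_t$ are i.i.d., and
$$P(I_1>x)\le Cx^{-\alpha/2},\qquad P\{\min(I_1,I_2)>x\}\le Cx^{-\alpha}.\tag{A.11}$$
A shift of $X_1$ can be produced by shifting its added noise, or by shifting $v_1$, or by shifting $u$ and moving $v_2,\dots,v_T$ the opposite way. Conditioning on the components and using convexity,
$$J(r)\le E\min\Big\{r^{-2},\,I_1,\,I_u+\sum_{t\ge2}I_t\Big\}\le I_u+T\,E\min(r^{-2},I_1,I_2).$$
By (A.11), this is $O(r^{2\alpha-2})$ for $\alpha<1$ and $O(1)$ for $\alpha>1$.

*Lower bound for $\alpha<1$.* For $t\ge2$, put $S_t^\pm=v_+-v_-\mp(\varepsilon_1-\varepsilon_t)$, and define $\tilde S_t^\pm$ in the same way from $X$. Each $S_t^\pm$ is a sum of two independent distances to endpoints, so $P(S_t^\pm\le s)\asymp s^{2\alpha}$ for small $s$. Consequently $P(0<\tilde S_2^+<r)$ and $P(\tilde S_2^+<r)$ are both of order $r^{2\alpha}$. Taking $\phi=\min\{1,(1-\tilde S_2^+/r)_+\}$ in (A.10) gives $J(r)\ge cr^{2\alpha-2}$.

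*Lower bound for $\alpha=1$.* Put $g_*=g(v_-)g(v_+)$ and $J_1=2(T-1)g_*$. We have $P(S_t^\pm\le s)\sim g_*s^2/2$. The same holds for $\tilde S=\tilde S_t^\pm$ when $s\to0$ and $s/r\to\infty$, and $P(\tilde S\le s)\le Cs^2$ for all $s\ge r$. With $\chi(s)=1/\max(s,r)$, it follows that
$$-E\chi'(\tilde S)\sim E\chi(\tilde S)^2\sim g_*\log(1/r).$$
For $t\ne t'$ and $s,s'\ge r$, we also have
$$P(\tilde S_t^+\le s,\ \tilde S_{t'}^+\le s')\le Css'\min(s,s').$$
Integrating these probabilities against $(ss')^{-2}$ gives $E\chi(\tilde S_t^+)\chi(\tilde S_{t'}^+)=O(1)$. The same holds for the minus sign.

Take $\phi=\sum_{t\ge2}\{\chi(\tilde S_t^+)-\chi(\tilde S_t^-)\}$. Products of opposite signs contribute negatively to $E\phi^2$. Thus $E\partial_1\phi\sim J_1\log(1/r)$ and $E\phi^2\le(J_1+o(1))\log(1/r)$, and (A.10) gives the lower bound.

*Upper bound for $\alpha=1$.* Let $f_u$ be the density of $u$, and put $F(x,u)=f_u(u)\prod_tg(x_t-u)$. The density $p_0(x)$ of $\varepsilon$ is the integral of $F(x,\cdot)$ over $[\max_tx_t-v_+,\ \min_tx_t-v_-]$, and it is Lipschitz. Let $S$ be the length of this interval. At either end, $F$ differs from $p_0/S$ by at most the integral of $|\partial_uF|$ over the interval. Differentiating $p_0$ therefore gives
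$$\ell_{01}:=-\frac{\partial_1p_0}{p_0}=\frac{1(x_1=\max_tx_t)-1(x_1=\min_tx_t)}S+R(x),$$
where $|R(x)|\le C+E[\,|f_u'/f_u|(u)\mid\varepsilon=x]$. In particular, $R(\varepsilon)$ is square integrable.

When the fraction is nonzero, $S$ is one of the $S_t^\pm$. Its second moment on $\{S>r\}$ is thus at most $(J_1+o(1))\log(1/r)$, and its absolute first moment on $\{S\le r\}$ is $O(r)$. The smoothed score $\ell_1(X)=E[\ell_{01}(\varepsilon)\mid X]$ is bounded by $1/r$. Hence
$$J(r)=E\ell_1(X)\ell_{01}(\varepsilon)\le\{J(r)(J_1+o(1))\log(1/r)\}^{1/2}+O(1),$$
which gives the upper bound. $\square$

**Proof of Theorem 4.2.** Now let $\lambda=\log(nT)$, and let all constants be free of $T$. The number $a=a_{n,T}$ satisfies
$$nTa^{q+2\alpha}\min(1,Ta^{2\alpha})=1.\tag{A.12}$$

*Upper bound.* Put $\theta=a^2$ and $d=\check m-m$. The criterion at $m$ is at most $v_+-v_-$, so the same is true at $\check m$. Therefore
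$$v_{it}>v_+-\theta\ \text{ and }\ v_{is}<v_-+\theta\quad\Longrightarrow\quad d(z_{is})-d(z_{it})\le2\theta.\tag{A.13}$$

Cut $\mathcal C$ into $k=b^{-q}$ cubes of side $b\asymp a\lambda^{4/q}$, and note that $\log k\asymp\lambda$. By the lower bound on the conditional densities, the design can be generated with i.i.d. coins of fixed success probability, each success producing an independent uniform $z_{it}$.

Put $T_0=\lfloor\min(T/2,\theta^{-\alpha})\rfloor$, and split each unit into $\lfloor T/(2T_0)\rfloor$ stretches of $2T_0$ periods. Suppose the first half of a stretch has a success with $v_{it}>v_+-\theta$, and the second half has a success with $v_{is}<v_-+\theta$. Using the first such $t$ and $s$, draw an edge from the cube of $z_{it}$ to the cube of $z_{is}$.

Stretches yield edges independently, each with probability at least $c(T_0\theta^\alpha)^2$, and the edges are i.i.d. uniform ordered pairs of cubes. By (A.12), their expected number is at least $ca^{-q}\ge ck\lambda^4$. So there are at least $k\lambda^3$ edges with probability tending to one.

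With probability tending to one, these edges suffice to supply $\lceil\log_2k\rceil+1$ independent Poisson batches of mean size $C_2k\log k$, for any fixed $C_2$. From a set of $j$ cubes, a new batch reaches each cube independently with probability $1-\exp(-C_2j\log k/k)$. There are two cases.

- If $j<k/4$, the expected number reached is at least $\min(0.9k,\ C_2j\log k/4)$. For large $C_2$, Chernoff's bound shows that at least $2j$ cubes are reached, except with probability $k^{-3}$.
- If $j\ge k/4$, a union bound shows that all cubes are reached, except with probability $k^{-3}$.

Take a union bound over starting cubes and batches. With probability tending to one, every cube leads to every other along at most $C\lambda$ edges. This event does not depend on $m$.

Let $\omega=\sup d-\inf d$. Summing (A.13) along such a path gives $\omega\le C\lambda(\theta+b\|\nabla d\|_\infty)$. Since $d$ is bounded and has a Lipschitz gradient, Taylor's theorem with a step of length $c\sqrt\omega$ gives $\|\nabla d\|_\infty\le C\sqrt\omega$. Hence $\omega\le C\lambda^2b^2$ and $\|\nabla d\|_\infty\le C\lambda b$.

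*Lower bound.* Compare $m=0$ with $b^2G((\cdot-z)/b)$ as in the proof of Theorem 3.3(i), now with $b=a/\lambda$ and $\theta=b^2$. Given the design, the responses of a unit are shifted by at most $\theta$ on a set $\mathcal T$ of periods, and $E\#\mathcal T\le CTb^q$.

Condition also on the mixture components used in (A.11), and put $W_t=\min(1,\theta^2I_t)$. If $\mathcal T$ is nonempty, let $t^*$ maximize $W_t$ over it. The shift can be produced by moving $v_t$ for $t\in\mathcal T$. It can also be produced by moving $u$ by the shift at $t^*$, leaving $v_{t^*}$ fixed, and moving every other $v_s$ by at most $2\theta$. The conditional squared Hellinger distance for the unit is therefore at most
$$C\min\Big\{\sum_{t\in\mathcal T}W_t,\ \theta^2I_u+\sum_{s\ne t^*}W_s\Big\}\le C\sum_{t\in\mathcal T}\Big\{\theta^2I_u+\sum_{s\ne t}\min(W_t,W_s)\Big\}.$$

By (A.11), $EW_t\le C\theta^\alpha$ and $E\min(W_t,W_s)\le C\lambda\theta^{2\alpha}$ for $s\ne t$. By convexity and (A.12), the squared Hellinger distance between the two samples is at most
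$$CnTb^q\min(b^{2\alpha},\ \lambda Tb^{4\alpha})\le C\lambda^{1-q-2\alpha}\to0.$$
The two gradients at $z$ differ by order $a/\lambda$, and the two values of $m(z)-m(z^*)$ differ by order $a^2/\lambda^2$. The two-point bound completes the proof. $\square$

## References

Baraud, Y., Birgé, L., 2018. Rho-estimators revisited: general theory and applications. Annals of Statistics 46, 3767–3804. arXiv:1605.05051.

Chen, K., Fan, J., Jin, Z., 2008. Design-adaptive minimax local linear regression for longitudinal/clustered data. Statistica Sinica 18, 515–534.

Ghosal, S., van der Vaart, A.W., 2001. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Annals of Statistics 29, 1233–1263.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Gupta, S., Lee, J.C.H., Price, E., Valiant, P., 2022. Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

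Hall, P., Van Keilegom, I., 2009. Nonparametric "regression" when errors are positioned at end-points. Bernoulli 15, 614–633.

Jiang, W., Zhang, C.-H., 2009. General maximum likelihood empirical Bayes estimation of normal means. Annals of Statistics 37, 1647–1684.

Jirak, M., Meister, A., Reiß, M., 2014. Adaptive function estimation in nonparametric regression with one-sided errors. Annals of Statistics 42, 1970–2002.

Lin, X., Carroll, R.J., 2000. Nonparametric function estimation for clustered data when the predictor is measured without/with error. Journal of the American Statistical Association 95, 520–534.

Lin, X., Carroll, R.J., 2006. Semiparametric estimation in general repeated measures problems. Journal of the Royal Statistical Society, Series B 68, 69–88.

Linton, O., Xiao, Z., 2007. A nonparametric regression estimator that adapts to error distribution of unknown form. Econometric Theory 23, 371–413.

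Martins-Filho, C., Yao, F., 2009. Nonparametric regression estimation with general parametric error covariance. Journal of Multivariate Analysis 100, 309–333.

Ruckstuhl, A.F., Welsh, A.H., Carroll, R.J., 2000. Nonparametric function estimation of the relationship between two repeatedly measured variables. Statistica Sinica 10, 51–71.

Stone, C.J., 1975. Adaptive maximum likelihood estimators of a location parameter. Annals of Statistics 3, 267–284.

Su, L., Ullah, A., 2007. More efficient estimation of nonparametric panel data models with random effects. Economics Letters 96, 375–380.

Su, L., Ullah, A., Wang, Y., 2013. Nonparametric regression estimation with general parametric error covariance: a more efficient two-step estimator. Empirical Economics 45, 1009–1024.

Wang, N., 2003. Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 90, 43–52.

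Wang, Q., Gao, C., 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Young, E.H., Shah, R.D., Samworth, R.J., 2026. Outrigger local polynomial regression. arXiv:2603.11282.
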